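\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The complexity of shifting the discontinuities\\ of the input flow of a supply chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input flow of a PDE-ODE supply chain can be improved by fixing the levels of a piecewise constant control and shifting its discontinuity points. We ask when the globally best shifts can be computed. The cost is a weighted sum of the queue sizes and of the quadratic outflow error. We assume that the chain is initially empty, that the weights are step functions, that the desired outflow is piecewise affine and that all data are rational.

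If only one queue can fill, or if the weight of the queues is constant in time, an exact global minimizer is computable in polynomial time, although there may be exponentially many strict local minima. With two queues and a time-dependent weight the problem is NP-hard, even for an on-off input and a constant desired outflow. For integer rates and any number of queues, the best shifts on a time grid are computable in pseudo-polynomial time.
\end{abstract}

\section{Introduction}

Production lines with a large number of parts are often described by continuous models, see \cite{DGHP}. In the model of G\"ottlich, Herty and Klar \cite{GHK}, parts are transported along processors according to a conservation law and wait, between two processors, in a queue governed by an ordinary differential equation. Well-posedness was proved in \cite{HKP}. Control problems for this model have been treated by adjoint calculus \cite{KHGK}, by mixed integer programming \cite{FGHKM,HFY} and by genetic algorithms \cite{RST}.

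D'Apice, Manzo and Piccoli \cite{DMP1,DMP2} take the input flow as control, and minimize a functional $J$ which adds the weighted queue sizes to the quadratic distance of the outflow from a desired profile. Their numerical method \cite{DMP2} starts from a piecewise constant control and moves its discontinuity points by steepest descent. If the iterates converge, the limit is approximately critical. The levels of the control, and their order, never change in this process. The method therefore addresses a finite dimensional nonconvex problem of its own, which we call the \emph{shift problem}.

We ask whether the shift problem can be solved globally at a cost which is polynomial in the number of discontinuities and of processors. To our knowledge the question has not been considered. Descent methods and genetic algorithms do not certify global optimality, and the mixed integer formulations come with no polynomial bound on the running time. Time shifts of inputs to linear systems have likewise been treated by integer programming followed by local improvement \cite{LCFS}.

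We answer the question for initially empty chains with rational data, step weights and a piecewise affine desired outflow.
\begin{itemize}
\item If at most one queue can fill, or if the weight of the queues is constant, the shift problem is solvable exactly, without any mesh, in polynomial time (Theorem \ref{th:exact}). This class contains both tests of \cite{DMP2}.
\item With three processors, hence two queues, and a time-dependent weight, it is NP-hard (Theorem \ref{th:hard}).
\item If the rates are integers and the discontinuities lie on a time grid, it is solvable in time polynomial in the size of the data, the number of time steps and the largest input rate (Theorem \ref{th:grid}). The degree of the polynomial does not depend on the number of queues.
\end{itemize}

The reason for the threshold is roughly the following. When all queues have the same weight, nothing is gained by carrying stock from one pulse of the input to the next. Pulses then interact only through their endpoints, and two optimal sequences of endpoints cross at most once. This leaves polynomially many combinatorial types. When two queues have different weights, the cheaper one can store the sum of all previous pulses, and this suffices to encode a subset sum.

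Several tools come from elsewhere. Cumulative flows were used for this model in \cite{HFY}, and the reduction of a deterministic line to its bottleneck goes back to \cite{Fr}. Cutting a schedule where the inventory vanishes is a classical device of discrete-time lot sizing, also for several stages in series \cite{WW,Z,HRRW}. The crossing property belongs to the theory of Aubry and Le Daeron \cite{AL} and to submodular minimization \cite{To}; see \cite{DHR} for related interleaving results. Exact algorithms which count the pieces of a quadratic value function were given for other problems in \cite{BNW,DK}. Our reduction makes all items equally profitable, as is done for capacitated lot sizing in \cite{FLR} and for the cardinality constrained knapsack problem in \cite{FN}.

Section \ref{sec:model} states the shift problem and removes the transport delays. The exact algorithm is built in Section \ref{sec:exact}, and NP-hardness is proved in Section \ref{sec:hard}. Section \ref{sec:grid} treats the problem on a grid and estimates the error. Section \ref{sec:ex} contains two examples.

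\section{The shift problem for supply chains}\label{sec:model}

\begin{definition}
A supply chain is a sequence of $P\ge2$ processors, with a queue $q_j$ before the $j$-th one for $j\geq 2$. Processor $j$ has length $L_j>0$, velocity $v_j>0$, processing time $T_j=L_j/v_j$ and maximal rate $\mu_j>0$.
\end{definition}

For an input flow $u:[0,T]\to[0,\mu_1]$, the densities $\rho_j$ on $[0,L_j]$ and the queues satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
&\partial_t\rho_j+\partial_x\min\{\mu_j,v_j\rho_j\}=0,\qquad v_j\rho_j(0,t)=f_{j,inc}(t),\\
&\dot q_j(t)=v_{j-1}\rho_{j-1}(L_{j-1},t)-f_{j,inc}(t).
\end{aligned}
\end{equation}
Here $f_{1,inc}=u$. For $j\ge 2$ the flow $f_{j,inc}$ equals $\mu_j$ if $q_j>0$, and $\min\{v_{j-1}\rho_{j-1}(L_{j-1},t),\mu_j\}$ if $q_j=0$. The cost functional of \cite{DMP2} is
\begin{equation}\label{eq:J}
J(u)=\sum_{j=2}^P\int_0^T\alpha_1(t)q_j(t)\,dt+\int_0^T\alpha_2(t)\big[v_P\rho_P(L_P,t)-\psi(t)\big]^2dt,
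\end{equation}
with weights $\alpha_1,\alpha_2\ge0$ and desired outflow $\psi\ge0$.

\begin{definition}
Fix levels $u_1,\dots,u_N\in[0,\mu_1]$. For $0=\tau_0\le\tau_1\le\dots\le\tau_N=T$, let $u_\tau$ be the control equal to $u_k$ on $[\tau_{k-1},\tau_k)$. The shift problem is
\begin{equation}\label{eq:shift}
\min_\tau J(u_\tau).
\end{equation}
\end{definition}

Discontinuities may merge or reach the ends of $[0,T]$, so a level may be skipped. The total variation of $u_\tau$ is at most $\sum_k|u_{k+1}-u_k|$. Hence the bound on the total variation imposed in \cite{DMP2} is preserved by shifts. We assume throughout:
\begin{itemize}
\item[(H1)] All densities and queues vanish at $t=0$.
\item[(H2)] The weights $\alpha_1,\alpha_2$ are step functions and $\psi$ is piecewise affine, possibly with jumps. They are given by the lists of their pieces. All data are rational numbers written in binary.
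\end{itemize}
The word polynomial refers to the total length of the data, unless other parameters are named.

\subsection{Removal of the delays}

By (H1) the conservation laws are linear along the solution, so processor $j$ delays its inflow by $T_j$. Set $d_j=T_1+\dots+T_{j-1}$ and $m_j=\min\{\mu_1,\dots,\mu_j\}$, and define
\[
f_j(t)=f_{j,inc}(t+d_j),\qquad Q_j(t)=q_j(t+d_j),\qquad E_j(t)=\int_0^tf_j,\qquad U=E_1.
\]
Then $f_1=u$ and $Q_j=E_{j-1}-E_j$. The outflow at time $t+d_{P+1}$ is $f_P(t)$. We collect some standard facts, cf.\ \cite{HFY,HKP}.

\begin{lemma}\label{lem:basic}
Let $u,\hat u$ be two inputs, and mark with a hat the solution for $\hat u$.
\begin{itemize}
\item[(i)] For every $j$,
\begin{equation}\label{eq:lax}
E_j(t)=\min_{0\le s\le t}\{U(s)+m_j(t-s)\}.
\end{equation}
\item[(ii)] If $Q_j(t_0)\le\hat Q_j(t_0)$ for all $j$ and $u\le\hat u$ after $t_0$, then $Q_j\le\hat Q_j$ and $f_j\le\hat f_j$ after $t_0$.
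\item[(iii)] $|J(u)-J(\hat u)|\le K\|u-\hat u\|_{L^1}$, where $K=\|\alpha_1\|_{L^1}+2\|\alpha_2\|_\infty\max\{\mu_1,\|\psi\|_\infty\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The queue equation has the solution
\[
Q_j(t)=\max\Big\{Q_j(t_0)+\int_{t_0}^t(f_{j-1}-\mu_j),\ \max_{t_0\le s\le t}\int_s^t(f_{j-1}-\mu_j)\Big\}.
\]
For $t_0=0$ this reads $E_j(t)=\min_s\{E_{j-1}(s)+\mu_j(t-s)\}$, and (i) follows by induction on $j$. So does (ii), since $f_j$ is a nondecreasing function of $Q_j$ and $f_{j-1}$.

Where $Q_j>\hat Q_j$ we have $f_j=\mu_j\ge\hat f_j$, and symmetrically. Almost everywhere on $\{Q_j=\hat Q_j\}$ we have $f_j-\hat f_j=f_{j-1}-\hat f_{j-1}$. Hence
\[
\tfrac{d}{dt}|Q_j-\hat Q_j|+|f_j-\hat f_j|\le|f_{j-1}-\hat f_{j-1}|.
\]
Integrating up to $t-d_j$ and summing over $j$ gives $\sum_j|q_j(t)-\hat q_j(t)|\le\|u-\hat u\|_{L^1}$. The same inequality gives $\|f_P-\hat f_P\|_{L^1}\le\|u-\hat u\|_{L^1}$, and (iii) follows.
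\end{proof}

By (iii) the minimum in (\ref{eq:shift}) is attained. Put $H=T-d_{P+1}$. If $H\le0$ the outflow on $[0,T]$ does not depend on $u$, and by (ii) it is optimal to use the lowest level at all times. We therefore suppose $H>0$. Extend $\alpha_1$ by zero and set
\[
w_j(t)=\alpha_1(t+d_j)\quad(2\le j\le P),\qquad \Psi(t,f)=\alpha_2(t+d_{P+1})\big[f-\psi(t+d_{P+1})\big]^2 .
\]
With $J_0=\int_0^{d_{P+1}}\alpha_2\psi^2$ we get
\begin{equation}\label{eq:Jret}
J(u)=J_0+\sum_{j=2}^P\int_0^Tw_jQ_j\,dt+\int_0^H\Psi(t,f_P(t))\,dt .
\end{equation}

\begin{definition}
Queue $j$ is \emph{active} if $\mu_j<m_{j-1}$.
\end{definition}

By (\ref{eq:lax}) the other queues are always empty. Moreover the total backlog $S=U-E_P=\sum_jQ_j$ evolves as a single queue with inflow $u$, maximal rate $m=m_P$ and outflow $f_P$.

\section{An exact algorithm}\label{sec:exact}

In this section we also assume:
\begin{itemize}
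\item[(H3)] There is a step function $w\geq 0$ such that $w_j=w$ a.e.\ on $[0,H]$ for every active queue $j$.
\end{itemize}
This holds if at most one queue is active, and it holds for every chain if $\alpha_1$ is constant. If no queue is active we take $w=0$. Under (H3) we have $\sum_jw_jQ_j=wS$ on $[0,H]$. We write $\sigma_k=u_k-m$.

\subsection{Intervals with saturated outflow}

While $f_P=m$ and level $k$ is in use, the backlog has slope $\sigma_k$. This motivates the following definition.

\begin{definition}
Let $k\le l$ with $\sigma_k\ge0\ge\sigma_l$, and let $0\le x\le y\le H$. Then $V_{kl}(x,y)$ is the infimum of $\int_x^ywS$ over the continuous functions $S\ge0$ on $[x,y]$ which have slopes $\sigma_k,\dots,\sigma_l$, in this order, each for a possibly zero time.
\end{definition}

If one of these slopes vanishes, then $V_{kl}=0$, with minimizer $S=0$. Otherwise $\sigma_k,\dots,\sigma_l$ splits into $2r$ maximal runs of constant sign, of which the first is positive. Let $a_i$ be the least slope in the $i$-th positive run, and $b_i$ the least absolute value in the $i$-th negative run. Define the cost of the $i$-th \emph{tent} by
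\[
c_i(x,y)=\int_x^yw(t)\min\{a_i(t-x),\,b_i(y-t)\}\,dt .
\]

\begin{lemma}\label{lem:tents}
If none of $\sigma_k,\dots,\sigma_l$ vanishes, then
\begin{equation}\label{eq:tents}
V_{kl}(x,y)=\min_{x=t_0\le t_1\le\dots\le t_r=y}\ \sum_{i=1}^rc_i(t_{i-1},t_i).
\end{equation}
In all cases $V_{kl}(x,y)$ is attained by a function with $S(x)=S(y)=0$.
\end{lemma}

\begin{proof}
Given an admissible $S$, let $[t_{i-1},t_i]$ be the time spent in the $i$-th positive and the $i$-th negative run. Since $S\ge0$, we have $S(t)\ge a_i(t-t_{i-1})$ during the former and $S(t)\ge b_i(t_i-t)$ during the latter. So $S$ lies above the row of tents with endpoints $t_i$. Conversely, every such row is admissible and vanishes at $x$ and $y$.
\end{proof}

For constant $w$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:const}
V_{kl}(x,y)=\frac{w\,(y-x)^2}{2\sum_{i}(a_i^{-1}+b_i^{-1})}.
\end{equation}
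For general $w$ problem (\ref{eq:tents}) need not be convex. Let $W$ be a $C^1$ convex piecewise quadratic function with $W''=w$. Two integrations by parts give
\begin{equation}\label{eq:W}
c_i(t_{i-1},t_i)=a_iW(t_{i-1})+b_iW(t_i)-(a_i+b_i)W(p_i),\qquad p_i=\frac{a_it_{i-1}+b_it_i}{a_i+b_i},
\end{equation}
where $p_i$ is the position of the peak.

For $0\le s\le r$, a \emph{configuration with $s$ tents} is a nondecreasing sequence $t=(t_0,\dots,t_s)$ in $[0,H]$. Its cost is $C(t)=\sum_{i\le s}c_i(t_{i-1},t_i)$. It is \emph{extremal} if it minimizes $C$ for its endpoints $t_0,t_s$ and has the largest sum $\sum t_i$ among such minimizers. Every segment of an extremal configuration is extremal for the corresponding tents, since otherwise it could be replaced.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[(i)] For given endpoints the extremal configuration is unique, and it is componentwise greater than or equal to every minimizer.
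\item[(ii)] If $t,t'$ are extremal and $t_i\le t_i'$ holds for two indices $i$, then it holds for all indices between them.
\item[(iii)] An extremal configuration satisfies $t_0<\dots<t_{s'}=\dots=t_s$ for some $0\le s'\le s$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $W$ is convex, (\ref{eq:W}) shows that each $c_i$ is submodular. Thus
\[
C(t\wedge t')+C(t\vee t')\le C(t)+C(t'),
\]
where $\wedge,\vee$ denote the componentwise minimum and maximum. Let $t$ be a minimizer and $t'$ extremal, with $t_0\le t_0'$ and $t_s\le t_s'$. Then $t\wedge t'$ has the endpoints of $t$, so $t\vee t'$ is a minimizer with the endpoints of $t'$. Extremality gives $t\vee t'=t'$. This proves (i) and, applied to segments, (ii).

For (iii), suppose that $t_{i-1}=t_i<t_{i+1}$ and increase $t_i$ by a small $\varepsilon$. Tent $i+1$ rises nowhere, and it drops by $a_{i+1}\varepsilon$ on $[t_i+\varepsilon,p_{i+1}]$. If $w$ is positive just to the right of $t_i$, this saves an amount of order $\varepsilon$, while tent $i$ costs $O(\varepsilon^2)$. If $w$ vanishes there, tent $i$ costs nothing and we obtain a minimizer with a larger sum. Both cases contradict extremality.
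\end{proof}

\subsection{Counting the combinatorial types}

We use two known results.
\begin{itemize}
\item[(F1)] If a family of subsets of an $n$-element set induces all eight subsets on no triple of elements, then it has at most $1+n+\binom n2$ members \cite{Sa}.
\item[(F2)] Given rational polynomials of degree at most two in two variables, the sign vectors which they take on $\mathbb R^2$ can be listed in polynomial time \cite[Chapter 13]{BPR}.
\end{itemize}
A \emph{piece} is a rational polynomial of degree at most two, restricted to a rational compact interval or convex polygon. Degenerate domains are allowed. A function is \emph{represented} by a list of pieces if, at every point, it equals the least value of the pieces defined there.

\begin{proposition}\label{prop:pieces}
A list of pieces representing $V_{kl}$ can be computed in polynomial time. For rational $x,y$, so can a minimizer with $S(x)=S(y)=0$.
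\end{proposition}

\begin{proof}
We may suppose that no slope vanishes. Let $\mathcal B$ consist of $0$, $H$ and the jumps of $w$, and let $B=|\mathcal B|$. A \emph{cell} is a point of $\mathcal B$ or an open interval between two consecutive points. For a configuration with $s$ tents write
\[
(\zeta_0,\dots,\zeta_{2s})=(t_0,p_1,t_1,\dots,p_s,t_s).
\]
Its \emph{type} is the list of the cells containing these numbers. Let $\Pi_s$ be the set of types of strictly increasing extremal configurations with $s$ tents and arbitrary endpoints.

\emph{Step 1: $|\Pi_s|=O((s+1)^2B^2)$.} A type is determined by which of the $2(2s+1)B$ statements
\[
\zeta_\nu>\beta,\qquad \zeta_\nu\ge\beta\qquad(0\le\nu\le2s,\ \beta\in\mathcal B)
\]
are true. By (F1) it suffices to show that no three statements take all eight combinations of truth values. If two of them concern the same $\nu$, one implies the other. Otherwise they concern $\nu_1<\nu_2<\nu_3$. Suppose that their values are (false, true, false) for $t$ and (true, false, true) for $t'$. Then $\zeta-\zeta'$ has signs $-,+,-$ at $\nu_1,\nu_2,\nu_3$.

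The numbers $\zeta_\nu-\zeta'_\nu$ are values, at increasing points of $[0,s]$, of the piecewise affine interpolant of $i\mapsto t_i-t_i'$. Between the two negative values, the interpolant has a positive maximum at some integer $i_2$. Its minima on $[0,i_2]$ and on $[i_2,s]$ are negative and are attained at integers. This contradicts Lemma \ref{lem:order}(ii).

\emph{Step 2: each type gives a piece.} Given a list $\pi$ of $2s+1$ cells, regard $t_0=x$ and $t_s=y$ as parameters and $t_1,\dots,t_{s-1}$ as unknowns. Impose $\zeta_\nu=\beta$ whenever $\pi$ prescribes the cell $\{\beta\}$. Impose also the equations $\partial C/\partial t_i=0$, that is
\[
b_i\big(W'(t_i)-W'(p_i)\big)=a_{i+1}\big(W'(p_{i+1})-W'(t_i)\big),\qquad 0<i<s,
\]
with each occurrence of $W'$ replaced by its affine expression on the prescribed cell. This is a linear system. Call $\pi$ \emph{regular} if its matrix has trivial kernel.

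Every $\pi\in\Pi_s$ is regular. Indeed, a strictly increasing extremal $t$ of type $\pi$ solves the system. If $\xi\ne0$ were in the kernel, then for small $|\varepsilon|$ the configurations $t+\varepsilon\xi$ would be strictly increasing critical points of type $\pi$, with the same endpoints. They would all have the cost of $t$, against Lemma \ref{lem:order}(i).

For regular $\pi$, let $D_\pi$ be the set of $(x,y)$ for which the system has a solution, this solution is nondecreasing, and each $\zeta_\nu$ lies in the closure of its cell. Then $D_\pi$ is a convex polygon. On it the solution is an affine function of $(x,y)$, and its cost is a quadratic polynomial $\varphi_\pi$. These objects are obtained from $\pi$ and the original data by Gaussian elimination, so they have polynomial size.

\emph{Step 3: computation of $\Pi_s$.} The set $\Pi_0$ consists of all cells. Suppose that $\Pi_0,\dots,\Pi_{s-1}$ are known. Take as candidates their members, with the configurations prolonged by repeating $y$, and all regular lists obtained by appending two cells to a member of $\Pi_{s-1}$. By Step 1 there are polynomially many candidates. They include $\Pi_s$, because segments of extremal configurations are extremal.

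Fix $0\le x\le y\le H$. Each candidate whose polygon contains $(x,y)$ provides a configuration with $s$ tents and these endpoints. By Lemma \ref{lem:order}(iii) and Step 2, the extremal configuration is among them. It is the one of least cost and, in case of ties, of largest sum. Which candidates provide it, whether it is strictly increasing, and what its type is, are thus decided by the signs of polynomially many polynomials of degree at most two in $(x,y)$. By (F2) we obtain exactly $\Pi_s$ in polynomial time.

For $s=r$ the same argument shows that the pieces $(D_\pi,\varphi_\pi)$, with $\pi\in\Pi_0\cup\dots\cup\Pi_r$, represent $V_{kl}$ and provide minimizers.
\end{proof}

\subsection{Reduction to a shortest path}

If all $\sigma_k$ are positive, then $f_P=m$ for every $\tau$, and the lowest level is optimal by Lemma \ref{lem:basic}(ii). Otherwise let $l^*$ be the last index with $\sigma_{l^*}\le0$. Set
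\[
\bar J=J_0+\int_0^H\Psi(t,m)\,dt,\qquad G_k(x)=\int_0^x\big[\Psi(t,u_k)-\Psi(t,m)\big]dt .
\]
The terms in $\psi^2$ cancel in $G_k$, which is therefore continuous and piecewise quadratic. We build controls from two kinds of \emph{blocks} on intervals $[x,y]\subset[0,H]$. Both begin and end with $S=0$.
\begin{itemize}
\item A \emph{free block} uses one level $k$ with $\sigma_k\le0$. Its first and last index are $k$, and its cost is $G_k(y)-G_k(x)$.
\item A \emph{saturated block} has first index $k$ and last index $l\geq k$, with $\sigma_k\ge0\ge\sigma_l$. It uses a minimizer from Lemma \ref{lem:tents}, and its cost is $V_{kl}(x,y)$.
\end{itemize}
A \emph{tail} occupies $[e,T]$, where $0\le e\le H$. If $e=H$, it uses level $l^*$ and costs $R(H)=0$. The case $e<H$ is allowed only if $l^*<N$. The tail then uses the level $u_*=\min_{k>l^*}u_k>m$ and costs
\[
R(e)=\sum_{j=2}^P\big(\min\{u_*,m_{j-1}\}-\min\{u_*,m_j\}\big)\int_e^Tw_j(t)(t-e)\,dt .
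\]
By (\ref{eq:lax}) this is the queue cost incurred from $S(e)=0$. The function $R$ is represented by polynomially many pieces, one of which is zero on $\{H\}$.

\begin{definition}
A \emph{plan} is a finite sequence of consecutive blocks covering $[0,e]$, followed by a tail, in which the last index of each block is at most the first index of the next block. Its cost is the sum of the costs of its parts.
\end{definition}

\begin{lemma}\label{lem:plan}
Every plan defines a control $u_\tau$ such that $J(u_\tau)-\bar J$ is the cost of the plan. Conversely, for every $\tau$ there is a plan of cost at most $J(u_\tau)-\bar J$.
\end{lemma}

\begin{proof}
The first statement follows from (\ref{eq:Jret}) and (H3). For the second, put $e=\min\{\tau_{l^*},H\}$. The part of $[0,e]$ where $f_P<m$ consists of finitely many intervals, on each of which $S=0$ and a single level with $\sigma_k<0$ is used. These are free blocks.

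On each remaining maximal interval $[x,y]$ of positive length we have $S(x)=0$ and $\dot S=u_\tau-m$. So the first index $k$ used there has $\sigma_k\ge0$. If $S(y)=0$, the last index $l$ used there has $\sigma_l\le0$. If $S(y)>0$, then $y=e$ and we take $l=l^*$. In both cases $\int_x^ywS\ge V_{kl}(x,y)$, and we substitute the saturated block.

It remains to compare the costs after $e$. If $e=H$, the original cost is nonnegative. If $e<H$, then $l^*<N$ and $u_\tau\ge u_*>m$ on $[e,T)$. Both $u_\tau$ and the tail then give $f_P=m$, and by Lemma \ref{lem:basic}(ii) no queue is larger for the tail.
\end{proof}

We now locate the endpoints of the blocks. Let $(I_-,\varphi_-)$ range over the quadratic pieces of the functions $G_k$ and the piece $(\{0\},0)$. Let $(I_+,\varphi_+)$ range over the pieces of the functions $-G_k$ and of $R$, and $(D,\varphi)$ over the pieces of the functions $V_{kl}$. Form all the quadratic functions
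\begin{equation}\label{eq:elem}
\begin{aligned}
&\varphi_-(x)+\varphi_+(x)&&\text{on } I_-\cap I_+,\\
&\varphi_-(x)+\varphi(x,y)+\varphi_+(y)&&\text{on } D\cap(I_-\times I_+).
\end{aligned}
\end{equation}
Consider each face of each domain, including the vertices and the domain itself. If the function has a unique stationary point on the affine hull of the face, and this point lies in the face, record its coordinates. Let $X$ be the set of recorded numbers, together with $0$. By Proposition \ref{prop:pieces}, $X$ is a set of rationals computable in polynomial time.

\begin{lemma}\label{lem:X}
Some optimal plan has the endpoints of all its blocks in $X$.
\end{lemma}

\begin{proof}
Optimal plans exist by Lemma \ref{lem:plan}. Take one with the fewest blocks. All its blocks have positive length. No two saturated blocks are adjacent, since by the definition of $V_{kl}$ they could be merged at no extra cost.

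Group together the two endpoints of each saturated block, and let every other endpoint form a group by itself. Assign the terms $-G_k(x)$ and $G_k(y)$ of a free block to the groups of $x$ and $y$, and assign $R(e)$ to the group of $e$. Choose pieces which attain the values at the given plan, using $(\{0\},0)$ at time $0$. The cost of the plan becomes a sum of functions (\ref{eq:elem}), one for each group.

Move one group within its domain. As long as the free blocks keep nonnegative length, we obtain a plan whose cost is at most this sum. Hence the group is at a local minimum of its function. In particular it is stationary on the affine hull of the smallest face containing it.

If the stationary point is not unique, the function is constant along a line through it in that hull. Move the group along the line until it reaches a smaller face. No block can shrink to a point during or at the end of this motion, for we would obtain an optimal plan with fewer blocks. After at most two such motions the group is at a recorded point. The sum is still equal to the optimal cost, so the other groups can be treated in turn.
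\end{proof}

This gives the first main result.

\begin{theorem}\label{th:exact}
Assume (H1), (H2) and (H3). Then the shift problem has a rational global minimizer, which can be computed in polynomial time. In particular this holds, under (H1) and (H2), if $P=2$, and for arbitrary $P$ if $\alpha_1$ is constant.
\end{theorem}

\begin{proof}
Take the graph with vertices $(x,i)\in X\times\{1,\dots,N\}$. For $x<y$, each block on $[x,y]$ with first index at least $i$ and last index $l$ gives an arc from $(x,i)$ to $(y,l)$, whose length is the cost of the block. Add an arc of length $R(x)$ from $(x,i)$ to a sink whenever a tail may start at $x$. This graph is acyclic, and it is computable in polynomial time by Proposition \ref{prop:pieces}. Paths from $(0,1)$ to the sink are plans. By Lemmas \ref{lem:plan} and \ref{lem:X}, a shortest one yields a global minimizer. The discontinuity points inside its saturated blocks are given by Proposition \ref{prop:pieces}.
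\end{proof}

\section{NP-hardness for two queues}\label{sec:hard}

Although (\ref{eq:J}) contains a single weight $\alpha_1$, the delays can make the weights $w_j$ different. We show that this changes the complexity as soon as there are two active queues.

We start from the following problem: given integers $A_1,\dots,A_n,A\ge0$ and $1\le\kappa\le n$, decide whether some $\kappa$ of the $A_i$ have sum $A$. It is NP-hard, because \textsc{Subset Sum} \cite{GJ} reduces to it by adding zeros. Put $A_0=0$ and $\Lambda=3+2\max_iA_i$, and for $i=0,\dots,n$ define
\[
r_i=\Lambda+A_i,\qquad \theta_i=\frac{2A_i}{r_i-1},\qquad h_i=r_i-1+\theta_i,\qquad\omega_i=\frac{\theta_i}{2h_i}.
\]
Then $0\le\theta_i<1$, $2\le h_i<r_i$ and $0\le\omega_i<1/4$. Place intervals $K_i=[o_i-r_i,o_i+r_i]$ from left to right, beginning with $K_0=[0,2\Lambda]$ and leaving gaps of length $2$. Call $[o_i-h_i,o_i+h_i]$ the $i$-th \emph{window}. Let $w=\omega_i$ on the $i$-th window and $w=1/2$ on the rest of $\mathbb R$.

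Define the \emph{gain} of an interval $I=[p-r,p+r]$ by
\[
\Gamma(I)=r-\int_Iw(t)\,(r-|t-p|)\,dt=\int_0^r\big(1-\Omega_p(s)\big)ds,\qquad \Omega_p(s)=\int_{p-s}^{p+s}w ,
\]
and put $\Gamma(\emptyset)=0$.

\begin{lemma}\label{lem:gain}
Every compact interval satisfies $\Gamma(I)\le\Lambda-\frac12$. Equality holds if and only if $I$ is one of $K_0,\dots,K_n$.
\end{lemma}

\begin{proof}
Fix $p$. The integral of $w$ over an interval which meets two windows is at least $1$. So there is an $i$ such that the intervals $[p-s,p+s]$ with $\Omega_p(s)<1$ meet no window other than the $i$-th. For these $s$,
\begin{equation}\label{eq:mass}
\Omega_p(s)\ge\Omega^i(s):=s-(1-2\omega_i)\min\{s,h_i\}.
\end{equation}
Hence $1-\Omega_p\le(1-\Omega^i)_+$ everywhere. We have $\Omega^i(s)<1$ exactly for $s<r_i$, and
\[
\int_0^{r_i}(1-\Omega^i)=h_i\Big(1-\frac{\theta_i}2\Big)+\frac{(1-\theta_i)^2}{2}=r_i-\frac12-\frac{\theta_i(r_i-1)}2=\Lambda-\frac12 .
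\]
This proves the inequality, and shows that equality holds for $K_i$.

Conversely, equality forces $r\ge r_i$ and $\Omega_p=\Omega^i$ on $[0,r_i]$. Equality in (\ref{eq:mass}) at $s=h_i$ gives $p=o_i$. Then $\Omega_p(s)>1$ for $s>r_i$, so $r=r_i$.
\end{proof}

\begin{theorem}\label{th:hard}
Under (H1) and (H2), it is NP-hard to decide whether $\min_\tau J(u_\tau)$ is at most a given rational number. This holds even if $P=3$, the levels alternate between $\mu_1$ and $0$, and $\alpha_2$ and $\psi$ are constant.
\end{theorem}

\begin{proof}
Let $\Theta$ be the right endpoint of $K_n$, and let $Y=2((\kappa+1)\Lambda+A)$. Choose
\[
\mu_1=2,\quad\mu_2=1,\quad\mu_3=\frac{2\Lambda}{\Theta}<1,\quad H=\frac Y{\mu_3}\ge\Theta,
\]
\[
v_1=v_2=v_3=1,\quad T_1=T_3=1,\quad T_2=H,\quad T=2H+2 .
\]
Let $\psi=\mu_3$ and $\alpha_2=1/\mu_3$. Let $\alpha_1(t)=w(t-1)$ on $[1,H+1)$ and $\alpha_1=0$ elsewhere. Then $w_2$ equals $w$ on $[0,H)$ and vanishes afterwards, while $w_3=0$. The levels are $2,0,\dots,2,0$, with $N=2(\kappa+1)$. All these data have polynomial size.

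For every $\tau$ we have $f_2\in\{0,1\}$ and $f_3\in\{0,\mu_3\}$, so $\Psi(t,f_3)=\mu_3-f_3$. By (\ref{eq:Jret}),
\begin{equation}\label{eq:Jhard}
J(u_\tau)=J_0+\int_0^HwQ_2\,dt+\delta,\qquad\delta=Y-E_3(H)\ge0 .
\end{equation}
We claim that $\min_\tau J(u_\tau)\le J_0+A+(\kappa+1)/2$ if and only if the required subset exists.

For $\nu=0,\dots,\kappa$, the part of $[\tau_{2\nu},\tau_{2\nu+2}]\cap[0,H]$ where $f_2=1$ is, up to finitely many points, an interval $I_\nu$, possibly empty. On it $Q_2\ge0$ has slope $1$ and then slope $-1$. So $Q_2$ is at least the distance to the endpoints of $I_\nu$. Moreover $\sum_\nu|I_\nu|=E_2(H)\ge Y-\delta$. Lemma \ref{lem:gain} gives
\begin{align*}
J(u_\tau)-J_0&\ge\sum_\nu\Big(\frac{|I_\nu|}2-\Gamma(I_\nu)\Big)+\delta\\
&\ge\frac{Y-\delta}2-(\kappa+1)\Big(\Lambda-\frac12\Big)+\delta
=A+\frac{\kappa+1}2+\frac\delta2 .
\end{align*}
If the claimed bound is met, then $\delta=0$, $\sum|I_\nu|=Y$, and every $I_\nu$ is one of the $K_i$. They are distinct, because their interiors are disjoint. Since $\delta=0$, we have $E_2(t)\ge E_3(t)=\mu_3t$ on $[0,H]$, so $K_0$ is among them. The identity $\sum|I_\nu|=Y$ now says that the numbers $A_i$ of the other $\kappa$ intervals have sum $A$.

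Conversely, given such a subset, add the index $0$ to it. Let $u=2$ on the left half of each chosen $K_i$, and $u=0$ elsewhere. Then $Q_2$ is the tent with slopes $\pm1$ over each chosen interval, and
\[
\int_0^HwQ_2=\frac Y2-(\kappa+1)\Big(\Lambda-\frac12\Big)=A+\frac{\kappa+1}2 .
\]
Also $E_2(t)=t$ on $[0,2\Lambda]$, $E_2\ge2\Lambda=\mu_3\Theta$ on $[2\Lambda,\Theta]$, and $E_2=Y=\mu_3H$ on $[\Theta,H]$. Hence $E_2(t)\ge\mu_3t$ on $[0,H]$. It follows that $E_3(t)=\mu_3t$ there, so $\delta=0$ in (\ref{eq:Jhard}).
\end{proof}

\begin{remark}
Appending processors of maximal rate $2$, and increasing $T$ by their processing times, changes only $J_0$. Thus, under (H1) and (H2), the shift problem with a fixed number $P$ of processors is polynomial for $P=2$ and NP-hard for every $P\ge3$.
\end{remark}

\section{Global minimization on a grid and error estimate}\label{sec:grid}

Hypothesis (H3) is not assumed in this section. As in \cite{DMP2}, we restrict the $\tau_k$ to multiples of a time mesh $\Delta t=T/M$, but we evaluate $J$ exactly. We suppose that the levels and the maximal rates are integers. Dynamic programming over all vectors of queue sizes would need a table of size exponential in $P$. We avoid this by using the fact that the busy periods of successive bottlenecks are nested.

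Put $w_1=w_{P+1}=0$. Summation by parts in (\ref{eq:Jret}) gives
\begin{equation}\label{eq:sep}
J=J_0+\sum_{j=1}^P\int_0^T\Phi_j(t,E_j,\dot E_j)\,dt .
\end{equation}
Here $\Phi_j(t,E,f)=(w_{j+1}(t)-w_j(t))E$, and $\Phi_P$ contains in addition the term $\Psi(t,f)$ for $t\le H$.

A \emph{node} is a triple of integers $z=(n,k,c)$ with $0\le n\le M$, $1\le k\le N$ and $0\le c\le n\mu_1$. It stands for the point $(n\Delta t,c\Delta t)$ of the graph of $U$, reached with level $k$. It is \emph{final} if $n=M$. Arcs lead from $(n,k,c)$ to $(n+1,k',c+u_{k'})$ for $k'\ge k$. Grid controls correspond to paths from $(0,1,0)$ to a final node. The number of nodes is $Z=O(NM^2\mu_1)$. We denote by $\lambda_{z,j}$ the affine function of slope $m_j$ whose graph passes through $z$.

\begin{definition}
A \emph{$j$-excursion} from $z$ to $z'$ is a path with at least one arc, whose intermediate nodes lie strictly above $\lambda_{z,j}$, and whose last node $z'$ is final or lies on or below $\lambda_{z,j}$.
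\end{definition}

Along a $j$-excursion, define $E_1,\dots,E_j$ by (\ref{eq:lax}) restarted at $z$, that is, with the minimum restricted to times after $z$. Its \emph{cost} is $\sum_{i\le j}\int\Phi_i$ over its time interval. Let $F_j(z,z')$ be the least cost of a $j$-excursion from $z$ to $z'$, or $+\infty$ if there is none. Since $u\le m_1$, the $1$-excursions are the single arcs, so $F_1$ is known.

\begin{lemma}\label{lem:exc}
Let $j\ge2$, and let $z'$ be a node later than $z$ which is final or lies on or below $\lambda_{z,j}$. Then
\begin{equation}\label{eq:rec}
F_j(z,z')=F^0_j(z,z')+\min\sum_{i=1}^sF_{j-1}(z_{i-1},z_i).
\end{equation}
The minimum is over all sequences $z=z_0,z_1,\dots,z_s=z'$ whose intermediate terms lie strictly above $\lambda_{z,j}$. The number $F_j^0(z,z')$ is an explicit integral which depends only on $j$, $z$ and $z'$.
\end{lemma}

\begin{proof}
On a $j$-excursion, $E_j=\lambda_{z,j}$ before the last time step, and $E_j=\min\{\lambda_{z,j},U\}$ on the last step. On that step $U$ is the affine function with final value and slope given by $z'$. Thus $\int\Phi_j$ has the same value for all $j$-excursions from $z$ to $z'$, and we call it $F_j^0(z,z')$. If $z'$ is not final, then $E_j=U$ at $z'$. Hence $E_i=U$ there for all $i\le j$, and restarting (\ref{eq:lax}) at $z'$ does not change the later values of these functions.

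Given a $j$-excursion, cut it at the first node $z_1\neq z$ which is final or lies on or below $\lambda_{z,j-1}$, and repeat from $z_1$. Each starting node $z_i$ lies on or above $\lambda_{z,j}$, and $m_{j-1}\ge m_j$. So $\lambda_{z_i,j-1}\ge\lambda_{z,j}$ after $z_i$, and the procedure ends exactly at $z'$. It splits the path into $(j-1)$-excursions. By the preceding paragraph, applied to $j-1$, their costs add up to $\sum_{i<j}\int\Phi_i$.

Conversely, concatenate $(j-1)$-excursions along a sequence allowed in (\ref{eq:rec}). The intermediate nodes of the one starting at $z_i$ lie strictly above $\lambda_{z_i,j-1}\ge\lambda_{z,j}$. The result is therefore a $j$-excursion, and the costs add up in the same way.
\end{proof}

\begin{theorem}\label{th:grid}
Assume (H1) and (H2), and let the levels and the maximal rates be integers. A minimizer $\tau^{\Delta t}$ of $J(u_\tau)$ among the $\tau$ on the grid can be computed with $O(PZ^3)$ additions and comparisons and $O(PZ^2)$ integrations of piecewise polynomials, where $Z=O(NM^2\mu_1)$. Moreover, with $K$ as in Lemma \ref{lem:basic},
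\[
0\le J(u_{\tau^{\Delta t}})-\min_\tau J(u_\tau)\le K\,\Delta t\sum_{k=1}^{N-1}|u_{k+1}-u_k| .
\]
\end{theorem}

\begin{proof}
For fixed $j$ and $z$, the minima in (\ref{eq:rec}) for all $z'$ form one shortest path problem in an acyclic graph with at most $Z$ vertices. Hence $F_j$ is obtained from $F_{j-1}$ with $O(Z^3)$ operations and $O(Z^2)$ integrals.

Every path from $(0,1,0)$ to a final node splits into $P$-excursions, and by (\ref{eq:sep}) their costs add up to $J-J_0$. One more shortest path computation, with lengths $F_P$, gives the optimal value. Storing the minimizing choices gives the control.

Finally, rounding each $\tau_k$ down to the grid preserves the order and changes $u_\tau$ by at most $\Delta t\sum_k|u_{k+1}-u_k|$ in $L^1$. The estimate follows from Lemma \ref{lem:basic}(iii).
\end{proof}

\begin{remark}
The optimal controls constructed in Theorem \ref{th:hard} jump at integer times, which lie on the grid with $\Delta t=1/\Lambda$. Multiplying all rates and $\psi$ by $\Theta$, and dividing $\alpha_2$ by $\Theta$, makes the rates integers and multiplies $J$ by $\Theta$. So the problem on the grid is NP-hard too. Unless $\mathrm P=\mathrm{NP}$, one cannot replace both $M$ and $\mu_1$ by their logarithms in Theorem \ref{th:grid}. We have not tried to optimize the exponents in Theorems \ref{th:exact} and \ref{th:grid}.
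\end{remark}

\section{Examples}\label{sec:ex}

The first example shows that Theorem \ref{th:exact} is not due to an absence of local minima. Take $P=2$, $\mu_1=\mu_2=1$, $\alpha_2=1$, and the levels $0,1,0,\dots,1,0$ with $\kappa$ pulses. Let $\psi(\cdot+d_3)$ be the indicator function of $2\kappa$ disjoint closed subintervals of $(0,H)$ with different positive lengths. No queue forms, and $J-J_0$ is the measure, in $[0,H]$, of the symmetric difference between these intervals and the pulses. Placing the pulses on any $\kappa$ of the intervals gives a strict local minimum. There are $\binom{2\kappa}{\kappa}$ such placements, and only the one on the $\kappa$ longest intervals can be a global minimum.

The second example is the two-processor test of \cite[Section 6]{DMP2}. Its data are
\[
\mu_1=200,\quad\mu_2=75,\quad T_1=T_2=1,\quad T=20,\quad\alpha_1=\alpha_2=\tfrac12,\quad(u_1,u_2,u_3)=(100,80,50),
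\]
with $\psi=100$ on $[0,10]$ and $\psi=75$ on $(10,20]$. Here $H=18$, $\bar J=12500$, $(\sigma_1,\sigma_2,\sigma_3)=(25,5,-25)$ and $l^*=N$. It suffices to consider plans made of a saturated block on $[0,y]$, with $a_1=5$ and $b_1=25$, and a free block with level $50$ on $[y,18]$. By (\ref{eq:const}),
\[
J=12500+\frac{25}{24}\,y^2+G_3(18)-G_3(y),
\]
where $G_3'=937.5$ on $(0,8)$ and $G_3'=312.5$ on $(8,18)$. This expression decreases on $[0,18]$. The global minimum is therefore attained at $y=18$, that is
\[
(\tau_1,\tau_2)=(0,15),\qquad J=12837.5 .
\]
The point $(0,0)$ reported in \cite{DMP2} makes the queue term vanish, but for the full functional (\ref{eq:J}) its value is $23125$.

\end{document}
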